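# A SHORT CONVERGENCE PROOF FOR VERTICAL FEDERATED ADVERSARIAL LEARNING WITH DECOUPLED BACKPROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DecVFAL speeds up adversarial training in vertical federated learning by building adversarial examples from stale gradients. Its convergence theorem was derived from an optimal-control formulation, an estimate for delayed costates, and a theorem on inexact first-order oracles. We prove the same inequality, with the same constants, without analysing the adversary's iteration. The delay constant in the theorem factors exactly into a gradient bound and a smoothness bound, and it follows that *every feasible perturbation is already as accurate as the theorem requires*. A standard descent argument finishes the proof and removes part of the stated error. The printed theorem omits an upper bound on the model step sizes and is false without one. We supply that bound and make explicit the other hypotheses used in the original proof.

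## 1 INTRODUCTION

In Vertical Federated Learning (VFL), clients hold different features of the same samples. They send embeddings to a server, which evaluates the loss. Adversarial training is slow in this setting, since each ascent step of the adversary passes through all participants. DecVFAL (Anonymous, n.d., henceforth *the source*) reuses each backpropagated gradient for $N$ steps, repeats this $M$ times, and runs its $\mathcal M_K$ modules in parallel with delays.

Theorem 1 of the source bounds the average squared gradient of the robust loss. The hardest part of its proof concerns the adversary. Following Seidman et al. (2020), it writes backpropagation as a Hamiltonian system, bounds the drift of the costates, converts that bound into an inexact oracle, and invokes a convergence theorem for such oracles. This suggests a question:

*How much must one know about the adversary to obtain the stated bound?*

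It is enough to know that its output lies in the perturbation set.

**Contributions.** **(i)** We show by the chain rule that the source's error allowance covers every feasible perturbation (Lemma 1). **(ii)** We deduce its Theorem 1, for any inner step size and any rule for selecting the perturbation. The whole proof is Appendices A.2–A.4 and invokes no convergence theorem. **(iii)** Separately, we show that a step-size restriction is necessary, and we obtain the residual $\mathcal O(N/M)$ claimed in the source's corollary for a suitable inner step size.

## 2 RELATED WORKS

**Adversarial Training.** Sinha et al. (2018) proved that the robust loss is smooth when the inner problem is strongly concave. They and Wang et al. (2019) derived convergence bounds from an assumed inner accuracy. Proposition 1 is a two-block version of their smoothness lemma.

**Decoupled Training.** The closest earlier proof is that of Seidman et al. (2020) for YOPO (Zhang et al., 2019). It rests on the inexact-oracle theory of Devolder et al. (2013), and the source adapts its layerwise constants and error function. Lemma 1 recovers those constants by a direct count. Our new observation is that they make the remaining inner analysis unnecessary. Appendix B treats delay as a perturbation of a contraction, a standard idea (see Gürbüzbalaban et al., 2017). DecVFAL also appears in Man et al. (2025), whose proofs we have not examined. All equation numbers of the form (B.$n$) refer to the anonymous manuscript.

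**Approximate Gradients.** Our descent step is the biased-SGD argument of Ajalloeian & Stich (2020), applied to each block. The compression estimate follows Castiglia et al. (2022). The combination of compression with zeroth-order client updates is that of Wang et al. (2023). We prove the estimates we need and claim no novelty for them.

## 3 PROBLEM DEFINITION

**Notations.** There are $C$ clients with joint parameters $\theta$ and a server with parameters $\psi$. We write $w=(\psi,\theta)$, and $j$ ranges over the two blocks $\psi,\theta$. The network has $T\ge2$ layers and $\mathcal M_K\ge2$ modules, so the largest delay is $\tau=\mathcal M_KN-1\ge1$. The perturbation set is $\mathcal X=\{\eta:\|\eta\|_\infty\le\epsilon\}$ with $\epsilon>0$, and $D(\mathcal X)$ is its squared diameter. Unmarked norms are Euclidean or operator norms.

**Vertical Federated Adversarial Learning.** For sample $i$, let $x_0=x_{0,i}+\eta$ and $x_t=f_t(\Theta_t;x_{t-1})$. The adversarial and robust losses are

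$$\mathcal A_i(\eta,w)=\mathcal L(x_T;y_i)+R_1(\Theta_1;x_{0,i})+\sum_{t=2}^TR_t(\Theta_t;x_{t-1}),\qquad \mathcal R(w)=\frac1{\mathcal S}\sum_{i=1}^{\mathcal S}\max_{\eta\in\mathcal X}\mathcal A_i(\eta,w).$$

As in the source's problem (3.1), $R_1$ sees the unperturbed input. The maximizer is denoted by $\eta_i^*=\eta_i^*(w)$.

**Parameter Updates.** Write $\mathcal A_i=F_i(\psi,h_i)+c_i(\theta,\eta)$, where $h_i(\theta,\eta)\in\mathbb R^d$ is the joint embedding and $c_i$ collects the client regularizers. If the server receives $h_i+e$, the computed gradients are

$$g_{i,\psi}(\eta,e)=\nabla_\psi F_i(\psi,h_i+e),\qquad g_{i,\theta}(\eta,e)=(\partial_\theta h_i)^\top\nabla_hF_i(\psi,h_i+e)+\nabla_\theta c_i .$$

In particular, $g_{i,j}(\eta,0)=\nabla_j\mathcal A_i(\eta,w)$.

Starting from a fixed $w^0$, iteration $k$ draws a batch $\mathcal B$ of size $B$, generates perturbations $\hat\eta_i\in\mathcal X$, and sets $w_j^{k+1}=w_j^k-\alpha_jv_j$, where

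$$v_\psi=\frac1B\sum_{i\in\mathcal B}g_{i,\psi}(\hat\eta_i,e_i),\qquad v_\theta=\frac1B\sum_{i\in\mathcal B}\mathbb E_U\,g_{i,\theta}(\hat\eta_i,e_i+\mu U)+\nu_\theta .\tag{3.1}$$

Here $e_i$ is the compression error. Each client contributes at most $\mathcal E$ in mean square, so $\mathbb E\|e_i\|^2\le C\mathcal E$. The vector $U$ is uniform on the unit ball.

The formula for $v_\theta$ splits the zeroth-order estimator into its mean and its centred query noise $\nu_\theta$. Indeed, for $u$ uniform on the unit sphere, $\frac d\mu(F(h+\mu u)-F(h))u$ has mean $\mathbb E_U\nabla F(h+\mu U)$ (Flaxman et al., 2005). We put $\nu_\psi=0$.

## 4 METHODOLOGY

### 4.1 REVISIT THE ADVERSARY'S ERROR

The source measures the adversary's error by

$$\pi(M,N)=D(\mathcal X)L_{\eta\eta}^2\Big(1-\frac z{L_{\eta\eta}}\Big)^{MN+1}+\frac{2G^2\tau^2}{L_{\eta\eta}}\Big(\frac2z+\frac1{2L_{\eta\eta}}\Big),\tag{4.1}$$

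where $G=TK^{T+2}\big(K^T+T(T-1)K^{2T-2}+TK^{2T}\big)$. Here $K$ is the layerwise Lipschitz constant, $z$ is the modulus of strong concavity, and $L_{\eta\eta}$ is the Lipschitz constant of $\nabla_\eta\mathcal A_i$ in $\eta$. Observe that

$$G=P\beta,\qquad P=TK^{T+1},\qquad \beta=K^{T+1}+T(T-1)K^{2T-1}+TK^{2T+1}.$$

**Lemma 1.** ***Bound every perturbation.*** *Under Assumptions 1 and 5 (Appendix A.1), $z\le L_{\eta\eta}\le\beta$, and every $\eta\in\mathcal X$ satisfies*

$$z^2\|\eta-\eta_i^*\|^2\le\|\nabla_\eta\mathcal A_i(\eta,w)\|^2\le P^2\le\pi(M,N).\tag{4.2}$$

### 4.2 SMOOTHNESS OF THE ROBUST LOSS

**Proposition 1.** *Under Assumptions 1 and 5, $\nabla\mathcal R(w)=\frac1{\mathcal S}\sum_i\nabla_w\mathcal A_i(\eta_i^*,w)$, and there are constants $\lambda_\psi,\lambda_\theta$ such that, for all $w$ and $\Delta$,*

$$\mathcal R(w+\Delta)\le\mathcal R(w)+\sum_j\Big(\langle\nabla_j\mathcal R(w),\Delta_j\rangle+\frac{\lambda_j}2\|\Delta_j\|^2\Big).\tag{4.3}$$

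## 5 CONVERGENCE ANALYSIS

**Assumptions:** We use the source's five assumptions in the form its proof needs. They are stated in Appendix A.1 and differ from the printed wording as follows.

- Strong concavity (Assumption 5) is missing from the printed theorem's list, although $z$ occurs in its bound.
- The source uses $K\ge1$ in (B.21) and $K$-Lipschitz layer derivatives in (B.23).
- Its compression estimates (B.29)–(B.30) need $H_\psi,H_\theta,Q_\theta$ to bound derivatives involving the embedding, as in Castiglia et al. (2022).
- Its step (B.63) treats the zeroth-order estimator as its mean, which is the case $\nu_\theta=0$. We also allow query noise and count it in $\sigma_\theta^2$.

The source uses one symbol $L$ for the smoothness of $\mathcal R$ and for the smoothing error. Accordingly, let $L$ be any constant such that (4.3) holds with $\lambda_\psi=\lambda_\theta=L$ and $g_{i,\theta}$ is $L$-Lipschitz in $e$. Proposition 1 and Assumptions 3–4 provide one. The remaining constants are the source's:

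$$L_j=L_{jj}+\frac{L_{j\eta}L_{\eta j}}z,\qquad L_\star=\max\{L,L_\psi,L_\theta,L_{\psi\eta},L_{\theta\eta}\},\qquad \xi_j=1+L_j\alpha_M,$$

with $\alpha_m=\min_j\alpha_j$, $\alpha_M=\max_j\alpha_j$ and $\Lambda=\mathcal R(w^0)-\inf_k\mathbb E\,\mathcal R(w^k)$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and $\alpha_M\le1/(2L)$. However the perturbations $\hat\eta_i\in\mathcal X$ are generated,*

$$\frac1{\mathcal K}\sum_{k=0}^{\mathcal K-1}\mathbb E\|\nabla\mathcal R(w^k)\|^2\le\mathcal I_1+\mathcal I_2+E_p+E_c+E_z,\tag{5.1}$$

*where, writing $W=(2\xi_\psi+3\xi_\theta)L_\star^2\,\pi(M,N)/z^2$,*

$$\mathcal I_1=\frac{2\Lambda}{\alpha_m\mathcal K},\qquad \mathcal I_2=\frac{2L_\star\alpha_M^2(\sigma_\psi^2+\sigma_\theta^2)}{\alpha_m},\qquad E_p=\frac{3\alpha_MK^2W}{\alpha_m},$$

$$E_c=\frac{\alpha_MC\mathcal E}{\alpha_m}\big(2\xi_\psi H_\psi^2+3\xi_\theta Q_\theta^2H_\theta^2+3H_\theta^2W\big),\qquad E_z=\frac{3\alpha_M\mu^2d^2}{4\alpha_m}\big(\xi_\theta L_\star^2+W\big).$$

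*If (4.3) holds with $\lambda_j=L_j$, as the source's proof supposes, the step condition may be replaced by $\alpha_jL_j\le1$ for both blocks.*

These are the source's five terms, with the common factor $W$ collected. Our proof gives more: $W$ can be deleted from $E_c$ and $E_z$, and $E_p$ can be divided by $3K^2$.

The source uses $\alpha_jL_j\le1$ tacitly in (B.54), where it multiplies an inequality by $1-L_\psi\alpha_\psi$. Example 1 in Appendix B.3 shows that this threshold cannot be raised.

The source does not define $L_{\eta\eta}$ in its assumptions. We take the least Lipschitz constant, and the proof is unchanged for any upper bound with $zL_{\eta\eta}\le4\beta^2$. For still larger values, (5.1) can fail when the inner step $\alpha_\eta$ is small (Example 2). Appendix B.2 proves it in that range for $\alpha_\eta\ge1/(2L_{\eta\eta})$.

Since (5.1) holds even for $\hat\eta_i=0$, it does not certify the quality of the attack. Also $\pi(M,N)\ge P^2$, so the source's residual $\mathcal O(N/M)$ does not follow from (5.1). It does hold for a suitable inner step.

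**Corollary 1.** *Let $\alpha_\psi=\alpha_\theta=\mathcal K^{-1/2}$, $\mathcal K\ge4L^2$, $\mu=\mathcal K^{-1/4}$ and $\mathcal E=\mathcal O(\mathcal K^{-1/2})$, and let $\mathcal R$ be bounded below. Let $\hat\eta_i$ be the last iterate of the inner loop in Appendix B.1, with $\alpha_\eta=1/(2L_{\eta\eta}\sqrt{MN})$. Then the left side of (5.1) is $\mathcal O(1/\sqrt{\mathcal K})+\mathcal O(N/M)$.*

**Proof Sketch.** Each update is the true gradient plus centred noise plus an error. The error comes from compression, smoothing, and the distance from $\hat\eta_i$ to $\eta_i^*$. Lemma 1 bounds that distance, and summing (4.3) along the iterates gives Theorem 1 (Appendix A). The corollary replaces Lemma 1 by a contraction estimate (Appendix B.1).

## 6 CONCLUSIONS

The convergence bound for DecVFAL follows from the chain rule, strong concavity and one descent inequality. It requires no analysis of the decoupled iteration. The delays matter only for sharper statements, such as Corollary 1.

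## REFERENCES

Ahmad Ajalloeian and Sebastian U. Stich. On the convergence of SGD with biased gradients. *arXiv:2008.00051*, 2020.

Anonymous. Accelerate vertical federated adversarial learning with dual-level decoupled backpropagation. Manuscript under double-blind review, n.d.

Timothy Castiglia, Anirban Das, Shiqiang Wang, and Stacy Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. In *ICML*, 2022.

Olivier Devolder, François Glineur, and Yurii Nesterov. First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper, 2013.

Abraham Flaxman, Adam Kalai, and H. Brendan McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

Mert Gürbüzbalaban, Asuman Ozdaglar, and Pablo Parrilo. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 2017.

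Tianxing Man, Yu Bai, Ganyu Wang, Jinjie Fang, Haoran Fang, Bin Gu, and Yi Chang. Accelerated vertical federated adversarial learning through decoupling layer-wise dependencies. In *NeurIPS*, 2025.

Jacob H. Seidman, Mahyar Fazlyab, Victor M. Preciado, and George J. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. *arXiv:2005.00616*, 2020.

Aman Sinha, Hongseok Namkoong, and John Duchi. Certifying some distributional robustness with principled adversarial training. In *ICLR*, 2018.

Ganyu Wang, Bin Gu, Qingsong Zhang, Xiang Li, Boyu Wang, and Charles X. Ling. A unified solution for privacy and communication efficiency in vertical federated learning. In *NeurIPS*, 2023.

Yisen Wang, Xingjun Ma, James Bailey, Jinfeng Yi, Bowen Zhou, and Quanquan Gu. On the convergence and robustness of adversarial training. In *ICML*, 2019.

Dinghuai Zhang, Tianyuan Zhang, Yiping Lu, Zhanxing Zhu, and Bin Dong. You only propagate once: Accelerating adversarial training via maximal principle. In *NeurIPS*, 2019.

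## A CONVERGENCE ANALYSIS

### A.1 ASSUMPTIONS

All network maps are twice continuously differentiable. All bounds are uniform in the sample and in the remaining variables.

**Assumption 1.** ***Lipschitz Gradient:*** The maps $f_t,R_t,\mathcal L$ and their first derivatives in $x$ are $K$-Lipschitz in $x$, with $K\ge1$. For $a,b\in\{\eta,\psi,\theta\}$, the gradient $\nabla_a\mathcal A_i$ is $L_{ab}$-Lipschitz in $b$, and $L_{\eta\eta}$ is the least such constant for $a=b=\eta$.

**Assumption 2.** ***Unbiased Gradient and Bounded Variance:*** Given the history before iteration $k$, the noise

$$n_j=\frac1B\sum_{i\in\mathcal B}\nabla_j\mathcal A_i(\eta_i^*,w^k)-\nabla_j\mathcal R(w^k)+\nu_j$$

has mean zero and second moment at most $\sigma_j^2$.

**Assumption 3.** ***Bounded Hessian:*** $\|\nabla_h\nabla_\psi F_i\|\le H_\psi$ and $\|\nabla_h^2F_i\|\le H_\theta$.

**Assumption 4.** ***Bounded Block-coordinate Gradient:*** $\|\partial_\theta h_i\|\le Q_\theta$, and $\nabla_w\mathcal A_i$ is bounded. The second condition serves only to make the expectations below finite.

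**Assumption 5.** ***Strong Concavity:*** $\mathcal A_i(\cdot,w)$ is $z$-strongly concave on $\mathcal X$, with $z>0$.

### A.2 PROOF OF LEMMA 1

Fix $i$ and $w$, and put $r=\|\eta-\eta^*\|$. Strong concavity, applied at the maximizer and at $\eta$, gives

$$\frac z2r^2\le\mathcal A(\eta^*)-\mathcal A(\eta)\le\|\nabla_\eta\mathcal A(\eta)\|\,r-\frac z2r^2.\tag{A.1}$$

Hence $zr\le\|\nabla_\eta\mathcal A(\eta)\|$. Strong concavity also gives $z\le L_{\eta\eta}$.

By the chain rule, $\nabla_\eta\mathcal A$ is a sum of $T$ products of Jacobians, one of each length $m=2,\dots,T+1$. Every factor has norm at most $K$, so $\|\nabla_\eta\mathcal A\|\le TK^{T+1}=P$.

The $t$-th factor is a $K$-Lipschitz function of $x_{t-1}$, hence a $K^t$-Lipschitz function of $\eta$. Changing one factor at a time shows that a product of length $m$ has Lipschitz constant at most $K^{m-1}(K+\dots+K^m)$. This is at most $TK^{2T-1}$ for each of the $T-1$ lengths $m\le T$, and at most $K^{T+1}+TK^{2T+1}$ for $m=T+1$. Summing gives $L_{\eta\eta}\le\beta$.

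Finally, (4.1), $G=P\beta$ and $\tau\ge1$ give

$$\pi(M,N)\ge\frac{4\beta^2}{zL_{\eta\eta}}\,P^2\ge P^2.\qquad\blacksquare$$

### A.3 PROOF OF PROPOSITION 1

Fix $i$ and $w$, with $r$ as above. Put

$$a=\sum_jL_{j\eta}\|\Delta_j\|,\qquad q=\frac12\sum_j(L_{jj}+L_{\psi\theta})\|\Delta_j\|^2.$$

Taylor's inequality in $w$, followed by (A.1), gives for every $\eta\in\mathcal X$

$$\begin{aligned}\mathcal A(\eta,w+\Delta)&\le\mathcal A(\eta,w)+\langle\nabla_w\mathcal A(\eta,w),\Delta\rangle+q\\&\le\mathcal A(\eta^*,w)+\langle\nabla_w\mathcal A(\eta^*,w),\Delta\rangle+q+ar-\frac z2r^2.\end{aligned}$$

Moreover, $ar-\frac z2r^2\le\frac{a^2}{2z}\le\frac1z\sum_jL_{j\eta}^2\|\Delta_j\|^2$, which does not depend on $\eta$. This bounds $\max_\eta\mathcal A(\eta,w+\Delta)$ from above. The lower bound $\mathcal A(\eta^*,w+\Delta)$ agrees with it to first order in $\Delta$, so the maximum has gradient $\nabla_w\mathcal A(\eta^*,w)$. Averaging over $i$ gives (4.3) with $\lambda_j=L_{jj}+L_{\psi\theta}+2L_{j\eta}^2/z$. ∎

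### A.4 PROOF OF THEOREM 1

Let $\rho^2$ bound $\mathbb E\frac1B\sum_{i\in\mathcal B}\|\hat\eta_i-\eta_i^*\|^2$ at every iteration. By Lemma 1, we may take $\rho^2=\pi(M,N)/z^2$.

**Bound the error.** Write $v_j=p_j+n_j+b_j$ with $p_j=\nabla_j\mathcal R(w^k)$. By (3.1), $b_j$ is the batch average of the differences between the gradient used and $g_{i,j}(\eta_i^*,0)$.

By Assumptions 3–4, removing $e_i$ changes the server gradient by at most $H_\psi\|e_i\|$ and the client gradient by at most $Q_\theta H_\theta\|e_i\|$. Removing the smoothing changes the client gradient by at most $L\mu\,\mathbb E\|U\|=L\mu d/(d+1)\le L\mu d/2$. Then replacing $\hat\eta_i$ by $\eta_i^*$ changes block $j$ by at most $L_{j\eta}\|\hat\eta_i-\eta_i^*\|$. Convexity of the squared norm gives

$$\begin{aligned}\mathbb E\|b_\psi\|^2&\le V_\psi:=2\big(H_\psi^2C\mathcal E+L_{\psi\eta}^2\rho^2\big),\\ \mathbb E\|b_\theta\|^2&\le V_\theta:=3\big(Q_\theta^2H_\theta^2C\mathcal E+\tfrac14L^2\mu^2d^2+L_{\theta\eta}^2\rho^2\big).\end{aligned}$$

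**Bound one update.** Use (4.3) with $\lambda_j=L$ under the first step condition, and with $\lambda_j=L_j$ under the second. Put $s_j=\alpha_j\lambda_j$. In both cases $\lambda_j\le L_\star$, $s_j\le1$ and $\max\{1,2s_j\}\le\xi_j$.

Let $\mathbb E_k$ denote expectation given the history. Drop the index $j$ and put $\bar b=\mathbb E_kb$. The expected contribution of this block to (4.3), multiplied by $2/\alpha$, is

$$\begin{aligned}\mathbb E_k\big[-2\langle p,v\rangle+s\|v\|^2\big]&=-2\langle p,p+\bar b\rangle+s\|p+\bar b\|^2+s\,\mathbb E_k\|n+b-\bar b\|^2\\&\le-\|p\|^2+\|\bar b\|^2+2s\sigma^2+2s\,\mathbb E_k\|b-\bar b\|^2\\&\le-\|p\|^2+2s\sigma^2+\xi\,\mathbb E_k\|b\|^2.\end{aligned}$$

No independence between $n$ and $b$ is used. Adding the two blocks yields

$$\alpha_m\mathbb E\|\nabla\mathcal R(w^k)\|^2\le2\,\mathbb E\big[\mathcal R(w^k)-\mathcal R(w^{k+1})\big]+\sum_j\big(2L_\star\alpha_M^2\sigma_j^2+\alpha_M\xi_jV_j\big).$$

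**Sum the updates.** Averaging over $k$ gives

$$\frac1{\mathcal K}\sum_{k=0}^{\mathcal K-1}\mathbb E\|\nabla\mathcal R(w^k)\|^2\le\mathcal I_1+\mathcal I_2+\frac{\alpha_M}{\alpha_m}\big(\xi_\psi V_\psi+\xi_\theta V_\theta\big).\tag{A.2}$$

The terms containing $\mathcal E$ total at most $E_c$, and the term containing $\mu$ is at most $E_z$. With $\rho^2=\pi(M,N)/z^2$, the terms containing $\rho$ total at most $\alpha_MW/\alpha_m\le E_p$. ∎

## B FURTHER RESULTS

Theorem 1 does not depend on this appendix.

### B.1 THE INNER LOOP

The inner loop is $\eta^{\ell+1}=\Pi_{\mathcal X}(\eta^\ell+\alpha_\eta u^\ell)$ for $0\le\ell<MN$, with $\eta^0\in\mathcal X$. The direction $u^\ell$ is the sum of Jacobian products from Appendix A.2, with each factor evaluated at an iterate at most $\tau$ steps old, according to a fixed schedule.

Compression and smoothing shift the embedding in those evaluations by $e+\mu U$, and the result is averaged over $U$. Query noise is not included here. The shift has root mean square at most $\varepsilon=\sqrt{C\mathcal E}+\mu$. The recursion analysed in the source, (B.25) with delays, has no shift, and for it we put $\varepsilon=0$. Write $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$.

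**Lemma 2.** ***Bound the last iterate.*** *Under Assumptions 1 and 5, if $0<\alpha_\eta\le1/L_{\eta\eta}$, then*

$$|\eta^{MN}-\eta^*|_2\le(1-\alpha_\eta z)^{MN}|\eta^0-\eta^*|_2+\frac{G\alpha_\eta\tau+\beta\varepsilon}z .$$

*Proof.* Every factor still has norm at most $K$, so $\|u^\ell\|\le P$. Each stale iterate is therefore within $\alpha_\eta\tau P$ of $\eta^\ell$. Changing one factor at a time, as in Appendix A.2, gives

$$|u^\ell-\nabla_\eta\mathcal A(\eta^\ell)|_2\le\beta(\alpha_\eta\tau P+\varepsilon).$$

The exact projected step fixes $\eta^*$. It is $(1-\alpha_\eta z)$-Lipschitz, because $I+\alpha_\eta\nabla_\eta^2\mathcal A$ has spectrum in $[0,1-\alpha_\eta z]$. Hence

$$|\eta^{\ell+1}-\eta^*|_2\le(1-\alpha_\eta z)|\eta^\ell-\eta^*|_2+\alpha_\eta(G\alpha_\eta\tau+\beta\varepsilon).$$

Summing the geometric series proves the claim. ∎

*Proof of Corollary 1.* The chosen parameters give

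$$(1-\alpha_\eta z)^{MN}\le\frac1{\alpha_\eta zMN}=\mathcal O\big((MN)^{-1/2}\big),\qquad \alpha_\eta\tau=\mathcal O\big(\sqrt{N/M}\big),\qquad \varepsilon^2=\mathcal O(\mathcal K^{-1/2}).$$

By Lemma 2, we may use $\rho^2=\mathcal O(N/M+\mathcal K^{-1/2})$ in (A.2). All its other terms are $\mathcal O(\mathcal K^{-1/2})$. ∎

### B.2 OVERESTIMATED SMOOTHNESS CONSTANTS

**Proposition 2.** *Replace $L_{\eta\eta}$ by an upper bound with $zL_{\eta\eta}>4\beta^2$. Let $\varepsilon=0$ and $\frac12\le\alpha_\eta L_{\eta\eta}\le1$. Under the other hypotheses of Theorem 1, (5.1) holds when $\hat\eta$ is the last inner iterate. It also holds for the iterate minimizing $\|\nabla_\eta\mathcal A\|$, provided $\nabla_\eta\mathcal A(\eta^*)=0$, as the source's (B.40) presupposes.*

*Proof.* Condition on $w$, $i$ and $\eta^0$, so that the loop is deterministic. Put $n=MN$, $x=z/L_{\eta\eta}$ and $q=(1-x/2)^2$. Since $z\le\beta$, we have $x<1/4$, and

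$$q^n-(1-x)^n\le\frac{nq^{n-1}x^2}4\le\frac{x^2}{4(1-q)}\le x.$$

By Appendix A.2, either selection satisfies $z\|\hat\eta-\eta^*\|\le\beta\|\eta^n-\eta^*\|$, and $\|\eta^0-\eta^*\|^2\le\min\{D(\mathcal X),P^2/z^2\}$. Lemma 2 now gives

$$z^2\|\hat\eta-\eta^*\|^2\le2\beta^2D(\mathcal X)(1-x)^n+\frac{2G^2}{zL_{\eta\eta}}+\frac{2\beta^2G^2\tau^2}{(zL_{\eta\eta})^2}\le\pi(M,N).$$

The last step uses $2\beta^2\le zL_{\eta\eta}/2\le L_{\eta\eta}^2(1-x)$. Appendix A.4 then applies unchanged. ∎

### B.3 LIMITATION OF THE STEP SIZES

Both examples have one client, one sample $x_{0,1}=0$, $\mathcal X=[-1,1]$, two identity layers, no compression, and $\mathcal L=R_1=0$. Thus $\mathcal A=R_2(\psi;\eta)$ and $\sigma_\psi=\sigma_\theta=0$.

**Example 1.** ***The outer step must be bounded.*** Let $\mathcal A=\cos\eta+\varphi(\psi)$, where $0\le\varphi''\le1$, $\varphi'$ is bounded, and $\varphi(\psi)=\psi^2/2$ for $|\psi|\le r$. Then $L=L_\psi=1$. Take $\psi^0=r$, $\mathcal K=1$ and $\alpha_\psi=\alpha_\theta=\alpha>1$.

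The left side of (5.1) is $r^2$, while $\mathcal I_1\le r^2/\alpha$ and the other terms do not depend on $r$. So (5.1) fails for large $r$.

**Example 2.** ***An arbitrary overestimate of $L_{\eta\eta}$ requires a lower bound on $\alpha_\eta$.*** Let $\mathcal A=\cos\eta+\frac14\sin\psi\,\sin(\eta-1)$, with $K=2$ and $z=1/4$. Take $\psi^0=0$, start each inner loop at $1$, and fix $N$ and admissible outer steps.

Since $\mathcal R$ is bounded, the right side of (5.1) can be made arbitrarily small, uniformly in $\alpha_\eta$: take $\mathcal K$ large, $\mu$ small, $L_{\eta\eta}$ large, and then $M$ large. Now let $\alpha_\eta\to0$. Every $\hat\eta$ tends to $1$, where $\nabla_\psi\mathcal A=0$, so $\psi^k\to0$ for all $k<\mathcal K$. The left side tends to $|\mathcal R'(0)|^2=\sin^2(1)/16>0$, and (5.1) fails.
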